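# Gap-Free Policy Space Identification by Small Random Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

When an agent does not use a policy parameter, it may be unable to control it, or it may have no reason to. Configuring the environment has been proposed as a way to separate the two cases, but the existing guarantees assume that the optimal policy already uses every controllable parameter by some margin. We prove that a supervisor can create this margin. The supervisor knows neither the reward nor the dynamics, the state and action spaces are arbitrary, and the agent may answer each configuration with any $\varepsilon$-optimal policy. We introduce a random walk over transition models that stays within total variation $\eta$ of the original model. The walk drives the agent away from the kinks of any convex function of its parameters, whatever the shape of its policy space. Suppose that the policies are smooth and identifiable, and that the supervisor can occasionally help or hinder the agent. Then the controllable parameters are identified exactly from polynomially many configurations and $\widetilde O(\mathrm{poly}/\eta^2)$ demonstrations, provided that $\varepsilon\le\eta^2/\mathrm{poly}$. The same walk recovers unknown feature subspaces and the width of a linear bottleneck. Both exponents of $\eta$ are optimal. In finite MDPs one random configuration is enough, whereas in general a non-adaptive supervisor needs exponentially many.

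## 1 Introduction

The behavior of a Reinforcement Learning (RL) agent is shaped by its task and by its *policy space*, i.e., by what it can perceive, actuate and represent. A supervisor who wants to adapt an environment to the agent, as in Configurable Markov Decision Processes (Conf-MDPs; Metelli, Mutti, and Restelli 2018), needs to know this space. Metelli, Manneschi, and Restelli (2019) formalized the problem of identifying it from demonstrations. In their model, the agent controls an unknown subset of $d$ parameters and the others are zero.

Their likelihood ratio rules recover the *support of the demonstrated policy*. The error bound (their Theorem 4.2) requires a log-likelihood gap for each parameter to be detected. As they point out, this support can be smaller than the policy space, since a controllable parameter may be useless in the task at hand. They therefore propose to reconfigure the environment until the parameter becomes useful. The configuration is chosen by a surrogate objective that models retraining as one gradient step, and the evidence that it works is empirical. The main question thus remains open: *can configuration force an agent to reveal its policy space, and at what cost?*

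The difficulty is that the return is not concave and the agent retrains after every change. It can evade an incentive to use a parameter by jumping to a distant policy, equally good, that does not use it. Moreover, the state distribution moves with the policy, so an incentive designed for one policy pays for something else at another.

In this paper, we answer the question with no gap assumption and no knowledge of the reward or the dynamics. We make three contributions.

- **A general revelation theorem.** We introduce the *configuration walk*, a sequence of small random changes of the transition model along the score of the agent's current policy. For an arbitrary compact policy space and any convex function $\varphi$, the agent ends up behaving, locally, as if it were paid a bonus proportional to $\varphi$ (Theorem 4.1). The supervisor never has to choose $\varphi$.
- **Identification without gaps.** With $\varphi$ the $\ell_1$ norm, the agent must use all its parameters. With the nuclear norm, it must use its full rank. This gives identification rules for coordinates, feature subspaces and bottleneck networks, at a cost independent of the size of the state and action spaces (Theorem 4.2).
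- **Lower bounds.** With configurations of size $\eta$, order $\eta^{-2}$ demonstrations are necessary, and identification is impossible once the agent's suboptimality exceeds order $\eta^2$ (Theorem 5.1). Adaptivity can save an exponential factor (Theorem 5.2).

Varying the environment is an established way to identify a *reward* when the policy space is unrestricted (Amin and Singh 2016; Cao, Cohen, and Szpruch 2021). Ramponi et al. (2021) configure for an agent with an unknown reward, and Jabbari et al. (2016) predict the solutions of a linear program whose constraints or objective are unknown. In our setting the objective and the feasible set are unknown together, and neither needs to be convex.

Our analysis is related to the Isolation Lemma (Mulmuley, Vazirani, and Vazirani 1987) and to other results on randomly perturbed optimization. Generic linear perturbations make semialgebraic problems nondegenerate (Drusvyatskiy, Ioffe, and Lewis 2016), and the maximizer of certain Gaussian processes has a continuous distribution function (Cattaneo et al. 2025). These results give no rates. Ota (2026) sharply bounds the *size* of the set of near-maximizers, whereas we need to control its *location*. We borrow two ideas. Lemma 4.1 charges the changes of a perturbed leader to the maximum of a random walk, in the spirit of Devroye, Lugosi, and Neu (2013). Lemma 4.2 adapts the volume comparison behind the Alexandrov–Bakelman–Pucci estimate (Caffarelli and Cabré 1995), which is akin to the change of variables used for objective perturbation in privacy (Chaudhuri, Monteleoni, and Sarwate 2011).

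Section 2 sets up the model. Section 3 presents the walk and the identification rules, and Section 4 analyzes them. Section 5 contains the lower bounds. All proofs are in Appendix A.

## 2 Preliminaries

**Markov Decision Processes.** Let $\mathcal M=(\mathcal S,\mathcal A,p,\mu,r,\gamma)$ be an MDP on measurable spaces, with $r\in[0,1]$ and $H=1/(1-\gamma)$. The supervisor knows a super-space of policies with densities $\pi_\theta(a|s)$, where $\theta$ ranges over the closed unit ball $\Theta\subset\mathbb R^d$. Other bounded ranges can be rescaled to fit in $\Theta$. We write $V^\theta$ for the value function and $d^\theta$ for the normalized discounted state distribution, and we set
$$D_s(\theta,\theta')=\int|\pi_\theta(a|s)-\pi_{\theta'}(a|s)|\,da .$$
A configuration $\omega$ changes the transition model to $p_\omega$ and leaves the reward unchanged. The corresponding quantities are $V^\theta_\omega$, $d^\theta_\omega$ and the expected return $J(\omega,\theta)$.

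**Interaction.** The agent's policy space is an unknown nonempty compact set $\Theta^*\subseteq\Theta$. When $\omega$ is deployed, the agent picks a *response* $\theta\in\Theta^*$ with
$$J(\omega,\theta)\ge\max_{\Theta^*}J(\omega,\cdot)-\varepsilon .$$
The choice may be adversarial and may depend on the whole past. The supervisor then observes independent demonstrations $s\sim d^\theta_\omega$, $a\sim\pi_\theta(\cdot|s)$.

Every $p_\omega(\cdot|s,a)$ will be within total variation $\eta\le1$ of $p(\cdot|s,a)$, which changes returns by at most $\eta H^2$. Hence all responses lie in the set $\Theta^\circ$ of policies in $\Theta^*$ that are $(\varepsilon+2\eta H^2)$-optimal in $\mathcal M$.

**Assumption 2.1 (Smoothness).** The map $\theta\mapsto\pi_\theta(a|s)$ is $C^2$. For all $s$ and $\theta$, the integrals $\int\|\nabla\pi_\theta(a|s)\|\,da$ and $\int\|\nabla^2\pi_\theta(a|s)\|\,da$ are at most $L$, where $L\geq 1$.

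**Assumption 2.2 (Identifiability).** For all $\bar\theta\in\Theta^\circ$ and $\theta,\theta'\in\Theta$, we have $\mathbb E_{s\sim d^{\bar\theta}}D_s(\theta,\theta')\ge\lambda\|\theta-\theta'\|$, where $\lambda>0$.

Neither assumption says that any parameter is useful to the agent. They cover the exponential families analyzed by Metelli, Manneschi, and Restelli (2019), once their Fisher information condition is imposed at the near-optimal policies.

**Proposition 2.1.** *Let $\pi_\theta(a|s)\propto h(a)\exp\langle\theta,\mathbf t(s,a)\rangle$. Suppose that the centered statistic $\bar{\mathbf t}_\theta$ is subgaussian with parameter $\sigma_0\ge1$ for all $s$ and $\theta$. Suppose also that $\mathbb E_{s\sim d^{\bar\theta}}\mathrm{Cov}_{\pi_\theta}[\mathbf t]\succeq\lambda_{\min}\mathbf I$ for all $\theta\in\Theta$ and $\bar\theta\in\Theta^\circ$. Then Assumptions 2.1 and 2.2 hold with $L=2d\sigma_0^2$ and $\lambda=c\lambda_{\min}^2/\sigma_0^5$, for an absolute constant $c>0$.*

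**Configurations.** Some influence on the return is indispensable. If the reward is constant, for instance, no transition model matters to the agent. We ask only for one way to help the agent and one way to hinder it.

**Assumption 2.3 (Lever).** The supervisor can trigger two kernels $q_+(\cdot|s)$ and $q_-(\cdot|s)$ such that $\gamma\int V^\theta\,d(q_+-q_-)(\cdot|s)\ge\Delta>0$ for all $s\in\mathcal S$ and $\theta\in\Theta^\circ$.

For example, $q_+$ may restart the episode and $q_-$ may terminate it. This is a lever whenever near-optimal policies earn a positive return. Sending the agent to a goal state or to a failure state is another example. The *lever Conf-MDP* has as configurations the measurable functions $\omega:\mathcal S\times\mathcal A\to[-\eta,\eta]$, with
$$p_\omega(\cdot|s,a)=(1-\eta)\,p(\cdot|s,a)+\frac{\eta+\omega(s,a)}2\,q_+(\cdot|s)+\frac{\eta-\omega(s,a)}2\,q_-(\cdot|s).\tag{1}$$
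Thus, the supervisor interrupts the dynamics with probability $\eta$ and chooses only the bias of the interruption. It knows the constants $H,L,\lambda,\Delta$, but not $r$, $p$ or $\mu$.

## 3 Policy Space Identification by a Configuration Walk

### 3.1 Responsive Conf-MDPs

We first isolate the properties that the analysis uses, so that it also applies to configuration spaces other than (1). Let $\Omega$ be the closed ball of radius $\eta\le1$ in a normed space, and let $\partial_f$ denote the derivative in $\omega$ along $f$.

**Definition 3.1 (Responsiveness).** A Conf-MDP is *$K$-responsive*, with $K\ge d+1$, if the following conditions hold for all $\omega\in\Omega$.

- **(R1)** For $\|f\|,\|f'\|\le1$, the functions $J$, $\partial_fJ$ and $\partial_f\partial_{f'}J$ of $\theta$ are bounded by $K$. Their gradients are bounded by $K$ and are $K$-Lipschitz.
- **(R2)** For some $k\le K$ and every $x,x'\in\Theta$, the supervisor knows a linear map $\Phi_{x,x'}$ of norm at most $1$ from $\mathbb R^k$ to the normed space, called a *probe*, with the following property. Define $m:\Theta\to\mathbb R^k$ by $\langle g,m(\theta)\rangle=\partial_{\Phi_{x,x'}g}J(\omega,\theta)$. For all possible responses $\theta,\theta'$, with $\mathrm{err}=\|\theta-x\|+\|\theta'-x'\|$,
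$$\min_{\|v\|=1}\|Dm(\theta)v\|\ge\frac1K-K\,\mathrm{err},\qquad\|m(\theta)-m(\theta')\|\ge\frac{\|\theta-\theta'\|}K-K\,\mathrm{err}.$$
- **(R3)** From $n\ge2$ demonstrations of a response $\theta$, the supervisor can compute $\hat\theta\in\Theta$ such that $\Pr\big(\|\hat\theta-\theta\|>K\sqrt{\log(n/\beta)/n}\big)\le\beta$ for all $\beta\in(0,1)$.

Condition (R2) says that, given estimates of two responses, the supervisor can find perturbations that act on every direction at the first and that tell the two apart. For the lever Conf-MDP with the supremum norm, we take $k=d+1$ and
$$\chi=\Big(\frac{\nabla\pi_x}{\|\nabla\pi_x\|},\ \operatorname{sign}(\pi_{x'}-\pi_x)\Big),\qquad(\Phi_{x,x'}g)(s,a)=\frac13\Big\langle g,\ \chi(s,a)-\mathbb E_{\bar a\sim\pi_x(\cdot|s)}\chi(s,\bar a)\Big\rangle,\tag{2}$$
with $0/0=0$. The first block of $\chi$ is the normalized score. This probe depends on the super-space only.

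**Proposition 3.1.** *Under Assumptions 2.1–2.3, let $\eta\le\min\{\Delta/(4H^2),\lambda/(2HL)\}$. Then the lever Conf-MDP is $K$-responsive with $K=\mathrm{poly}(d,H,L,1/\lambda,1/\Delta)$.*

The restriction on $\eta$ costs only a polynomial factor, since the supervisor can always use a smaller $\eta$.

### 3.2 The Configuration Walk

**Algorithm 1 (Configuration Walk).** *Input:* size $\eta$, length $T$, sample size $n$.

Set $\omega_1=0$ and $\sigma=\eta/T$. For $t=1,\dots,T$:

1. Deploy $\omega_t$. The agent picks a response $\theta_t$.
2. Collect $n$ demonstrations and compute $\hat\theta_t$. By convention, $\theta_0=\theta_1$ and $\hat\theta_0=\hat\theta_1$.
3. Draw $g_t$ uniformly from the unit ball of $\mathbb R^k$.
4. Set $\omega_{t+1}=\omega_t+\sigma\,\Phi_{\hat\theta_t,\hat\theta_{t-1}}g_t$.

All configurations remain in $\Omega$. The walk optimizes nothing and targets no particular parameter.

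### 3.3 Identification Rules

We consider policy spaces $\Theta^*=\mathcal C\cap\Theta$, where $\mathcal C$ is a cone of one of three types.

1. **Coordinates.** $\mathcal C=\{\theta:\theta_i=0\text{ for all }i\notin I^*\}$. This is the original problem.
2. **Subspace.** $\mathcal C$ is an unknown linear subspace $U$. This models unknown linear features, tied weights and state aggregation. It also covers redundant linear parametrizations, where the span of the agent's features is what can be identified.
3. **Bottleneck.** The parameter $\theta$ is a matrix, with the Frobenius norm. The cone $\mathcal C$ consists of the matrices with row space in $U_{\rm in}$, column space in $U_{\rm out}$ and rank at most $\ell$, where $1\le\ell\le\min\{\dim U_{\rm in},\dim U_{\rm out}\}$. This is a linear network with limited perception, actuation and width. The set is in general nonconvex and singular, and the network weights are not identifiable.

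**Identification Rule 3.1.** Run $M$ walks, one after the other, and pool the $MT$ estimates. Given a threshold $\tau$, proceed as follows.

1. *Coordinates.* Return the set $\hat I$ of indexes $i$ such that $|\hat\theta_i|>\tau/2$ in some estimate.
2. *Subspace.* Stack the estimates as rows. Return the span $\hat U$ of the right singular vectors whose singular value exceeds $\tau/4$.
3. *Bottleneck.* Return as $\hat\ell$ the largest number of singular values above $\tau/2$ in any one estimate. Obtain $\hat U_{\rm in}$ and $\hat U_{\rm out}$ as in case 2, by stacking vertically the estimates and their transposes, respectively.

## 4 Analysis of the Configuration Walk

Our main result makes no assumption on the shape of $\Theta^*$.

**Theorem 4.1 (Revelation).** *Consider a $K$-responsive Conf-MDP and $\delta\in(0,1)$. There are $T$, $n_0$ and $P\geq 1$, depending only on $K$ and $\delta$ and polynomial in $K$ and $1/\delta$, with the following property. Run Algorithm 1 with $n\ge n_0$, and let $t$ be an independent uniform index in $\{2,\dots,T\}$. Fix any convex $1$-Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$. Then, with probability at least $1-\delta$, all $\theta^+,\theta^-\in\Theta^*$ satisfy*
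$$\varphi(\theta^+)+\varphi(\theta^-)-2\varphi(\theta_t)\le\frac P\eta\Big(\varepsilon+\|\theta^+-\theta_t\|^2+\|\theta^--\theta_t\|^2+\|\theta^++\theta^--2\theta_t\|\Big).\tag{3}$$

To read (3), suppose that the agent could move by $\pm h$ along a smooth curve through $\theta_t$ that crosses a kink of $\varphi$ there. The left side would be of order $h$ and the right side of order $P(\varepsilon+h^2)/\eta$. This is impossible when $\sqrt\varepsilon\le h\ll\eta/P$. Unused parameters and deficient ranks are such kinks. Since the walk does not depend on $\varphi$, we may choose $\varphi$ as a function of the unknown $\Theta^*$.

The proof combines two lemmas. The first shows that the agent cannot keep evading the probes. Each jump of the response lets the walk raise the optimal return, and the total rise is limited by the maximum of a martingale.

**Lemma 4.1 (Stability).** *In a $K$-responsive Conf-MDP, suppose that $T\geq2$ and $\mathbb E\|\hat\theta_t-\theta_t\|\le\xi$ for all $t$. Then*
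$$\frac1{T-1}\sum_{t=2}^T\mathbb E\|\theta_t-\theta_{t-1}\|\le72K^3\Big(\xi+\frac\varepsilon\sigma+\sigma+\sqrt{\frac{d\log(3T)}T}\Big).$$

The second lemma shows that, when the response stays close, a random step imitates any convex bonus. For a continuous function $u$ on a compact set $X$, we write $\mathrm{gap}_u(\theta)=\max_Xu-u(\theta)$.

**Lemma 4.2 (Convex bonus).** *Let $B$ be the unit ball of $\mathbb R^k$. Let $K\geq1$, $0<\zeta\le1/8$, $\kappa>0$ and $0<\rho\le\zeta\kappa/K$. Let $\mathcal N\subset\mathbb R^d$ be a compact convex set within distance $\rho$ of a point $\theta^\circ$, and let $X\subseteq\mathcal N$ be compact and nonempty. Let $Z:B\times\mathcal N\to\mathbb R$ be continuous, and differentiable in $\theta$. Let $A$ be a $k\times d$ matrix with $\|Av\|\ge\kappa\|v\|$ for all $v$. Assume that, for all $g,g'\in B$, the gradient of $Z(g',\cdot)-Z(g,\cdot)$ on $\mathcal N$*

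- *is within $\zeta\kappa\|g'-g\|$ of $A^\top(g'-g)$, and*
- *is $K\|g'-g\|$-Lipschitz.*

*Let $\psi=\rho\varphi+\frac12\|\cdot-\theta^\circ\|^2$, with $\varphi$ convex and $1$-Lipschitz. Then, for a fraction at least $1-6k\zeta$ of the points $g'\in B$, there is $g\in B$ such that*
$$\mathrm{gap}_{Z(g,\cdot)+\psi}(\theta)\le\mathrm{gap}_{Z(g',\cdot)}(\theta)\qquad\text{for all }\theta\in X.\tag{4}$$

Thus, every near-optimal response to $g'$ is also a near-optimal response to a problem in which $\psi$ is actually paid. We can now state the guarantee for the identification rule. The notation $\widetilde O$ hides logarithmic factors.

**Theorem 4.2 (Gap-free identification).** *Consider a $K$-responsive Conf-MDP. Take $T$ and $P$ from Theorem 4.1 at confidence $1/2$, set $\tau=\eta/(48P\sqrt d)$, and assume $\varepsilon\le\tau^2$. Let $\delta,\alpha\in(0,1)$. With probability at least $1-\delta$, Identification Rule 3.1 achieves the following.*

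1. *For coordinates, $\hat I=I^*$, using $M=\lceil\log_2(2/\delta)\rceil$ walks and $\widetilde O(\mathrm{poly}(K)/\eta^2)$ demonstrations in total.*
2. *For a subspace, $\dim\hat U=\dim U$ and the orthogonal projectors onto $\hat U$ and $U$ are within $\alpha$ in operator norm. This uses $M=\lceil d\log_2(6/\tau)+\log_2(6/\delta)\rceil$ walks and $\widetilde O(\mathrm{poly}(K)/(\alpha\eta)^2)$ demonstrations in total.*
3. *For a bottleneck, $\hat\ell=\ell$, and both $U_{\rm in}$ and $U_{\rm out}$ are recovered as in case 2, at the same cost.*

By Proposition 3.1, the theorem applies to every MDP that satisfies Assumptions 2.1–2.3. In case 1, the number of configurations does not depend on $\eta$. The proof exhibits a response with $|\theta_i|>\tau$ for all $i\in I^*$ at once. By Pinsker's inequality and (6) below, this response has a log-likelihood gap of at least $\lambda^2\tau^2/8$ for every controllable parameter. The gap that earlier guarantees take as a hypothesis is therefore produced by the walk.

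When the probe does not depend on the estimates, the walk can be simulated offline.

**Corollary 4.1 (One configuration).** *Suppose that (R2) holds with $\mathrm{err}=0$ for a single fixed probe. Then one random configuration and $\widetilde O(\mathrm{poly}(K,1/\delta)/\eta^2)$ demonstrations identify $I^*$ with probability at least $1-\delta$, provided that $\varepsilon\le\eta^2/\mathrm{poly}(K,1/\delta)$. In particular, this holds under the hypotheses of Proposition 3.1 when $\mathcal S$ and $\mathcal A$ are finite, with $K$ also polynomial in $|\mathcal S||\mathcal A|$.*

The corollary also covers responsive Conf-MDPs with finitely many environmental parameters for which the identity is such a probe, so that $m=\nabla_\omega J$.

## 5 Limits of Policy Space Identification

In this section the supervisor is stronger. It may deploy *any* transition model and initial distribution within total variation $\eta\le1/22$ of the original ones. The first result shows that both exponents of $\eta$ in Theorem 4.2 are optimal.

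**Theorem 5.1 (Cost of small configurations).** *There is an MDP with $d=1$ and a Gaussian linear policy, satisfying Assumptions 2.1–2.3 with absolute constants, in which the following statements hold even if the supervisor knows the MDP.*

1. *If $\varepsilon\ge4\eta^2$, an agent with $I^*=\{1\}$ can behave exactly like an agent with $I^*=\emptyset$ in every configuration.*
2. *If $\varepsilon=0$, any adaptive rule with error probability at most $\delta$ uses at least $\log(1/(4\delta))/(64\eta^2)$ demonstrations in expectation when $I^*=\emptyset$.*

The second result shows that Corollary 4.1 does not extend to general MDPs. We call a supervisor *non-adaptive* if it selects all its configurations, possibly at random, before observing anything about the agent or the reward.

**Theorem 5.2 (Necessity of adaptivity).** *For every $d\ge2$ there is a family of MDPs, differing only in the reward, that satisfy Assumptions 2.1–2.3 with $H=2$, $L=d^2$, $\Delta=1$ and $\lambda$ an absolute constant, and that have the following property. For $\varepsilon>0$, any non-adaptive supervisor that identifies $I^*$ with probability at least $2/3$ throughout the family needs at least $\varepsilon e^{d/8}/(3d^3)$ configurations. This holds regardless of the number of demonstrations.*

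For $\eta=1/\mathrm{poly}(d)$ and $\varepsilon=\tau^2$, the configuration walk solves these instances with polynomially many configurations. The separation is therefore exponential.

## 6 Discussion and Conclusions

We have shown that what an agent cannot do can be separated from what it has no reason to do, by arbitrarily small changes of the environment and without learning its reward. The cost scales as $\eta^{-2}$, the tolerable suboptimality scales as $\eta^2$, and following the agent's policy is necessary in general.

The results have limits. The polynomials have high degree, and we make no claim of practical efficiency. The estimator that we give for (R3) is not computationally efficient, although any estimator satisfying (R3) can replace it. The agent must be nearly optimal over its whole policy space, so learners that stop at poor local optima are not covered. Finally, the agent's own parametrization may be non-identifiable, but its policies must lie in an identifiable super-space. In a finite MDP whose states are all visited, the tabular softmax family can serve this purpose for any network with bounded logits. Removing this requirement for general networks on continuous state spaces remains open.

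## References

- Amin, K., and Singh, S. 2016. Towards resolving unidentifiability in inverse reinforcement learning. arXiv:1601.06569.
- Caffarelli, L., and Cabré, X. 1995. *Fully Nonlinear Elliptic Equations*. AMS.
- Cao, H.; Cohen, S.; and Szpruch, Ł. 2021. Identifiability in inverse reinforcement learning. *NeurIPS*.
- Cattaneo, M.; Cox, G.; Jansson, M.; and Nagasawa, K. 2025. Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265.
- Chaudhuri, K.; Monteleoni, C.; and Sarwate, A. 2011. Differentially private empirical risk minimization. *JMLR* 12.
- Devroye, L.; Lugosi, G.; and Neu, G. 2013. Prediction by random-walk perturbation. *COLT*.
- Drusvyatskiy, D.; Ioffe, A.; and Lewis, A. 2016. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization* 26.
- Jabbari, S.; Rogers, R.; Roth, A.; and Wu, Z. S. 2016. Learning from rational behavior: Predicting solutions to unknown linear programs. *NeurIPS*.
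- Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.
- Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Metelli, A. M.; Manneschi, G.; and Restelli, M. 2019. Policy space identification in configurable environments. arXiv:1909.03984. Journal version in *Machine Learning*, 2022.
- Metelli, A. M.; Mutti, M.; and Restelli, M. 2018. Configurable Markov decision processes. *ICML*.
- Mulmuley, K.; Vazirani, U.; and Vazirani, V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7.
- Ota, H. 2026. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.
- Ramponi, G.; Metelli, A. M.; Concetti, A.; and Restelli, M. 2021. Learning in non-cooperative configurable Markov decision processes. *NeurIPS*.
- Yatracos, Y. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.

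## A Proofs and Derivations

### A.1 Results on the Policy and Configuration Models

**Proof of Proposition 2.1.** We have $\nabla\pi_\theta=\pi_\theta\bar{\mathbf t}_\theta$ and $\nabla^2\pi_\theta=\pi_\theta(\bar{\mathbf t}_\theta\bar{\mathbf t}_\theta^\top-\mathrm{Cov}_{\pi_\theta}[\mathbf t])$. Since $\mathbb E\|\bar{\mathbf t}_\theta\|^2\le d\sigma_0^2$, the value of $L$ follows.

Write $\theta'=\theta+uv$ with $\|v\|=1$ and $0<u\le2$, and let $z=\langle v,\bar{\mathbf t}_\theta\rangle$. Integrating the Fisher information along the segment gives $\mathbb E_s\int(\pi_{\theta'}-\pi_\theta)z\,da\ge\lambda_{\min}u$. For $0\le y\le u$, the variable $z$ differs from $\langle v,\bar{\mathbf t}_{\theta+yv}\rangle$ by a constant of size at most $2\sigma_0^2$ in each state. Subgaussian moment bounds then give
$$\int|\pi_{\theta'}-\pi_\theta|z^2\,da\le\int_0^u\mathbb E_{\pi_{\theta+yv}}\big[|\langle v,\bar{\mathbf t}_{\theta+yv}\rangle|\,z^2\big]\,dy\le\sigma_0^5u/c$$
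for an absolute constant $c$. By Cauchy–Schwarz, $(\lambda_{\min}u)^2\le\mathbb E_sD_s(\theta,\theta')\cdot\sigma_0^5u/c$. ∎

**Proof of Proposition 3.1.** Throughout, $C$ denotes polynomials in $d,H,L,1/\lambda,1/\Delta$.

*Condition (R1).* Let $\mathcal P$ be the state transition operator of $(\omega,\theta)$, acting on bounded functions. Let $R=(\mathbf I-\gamma\mathcal P)^{-1}$ and $r_\theta(s)=\int\pi_\theta r\,da$. Then $J=\mu Rr_\theta$ and $\|R\|\le H$, and $\mathcal P$ is affine in $\omega$.

For $\|f\|_\infty\le1$, each of $\mathcal P$, $\partial_f\mathcal P$ and $r_\theta$ has norm at most $1$. By Assumption 2.1, their derivatives in $\theta$ are bounded by $L$ and are $L$-Lipschitz. Since $\partial R=\gamma R(\partial\mathcal P)R$, the functions in (R1) are sums of boundedly many products of boundedly many such factors and copies of $R$. This proves (R1).

The same formula gives
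$$\partial_fJ(\omega,\theta)=\int\nu_\theta(ds)\int\pi_\theta f\,da,\qquad\nu_\theta(ds)=w_\theta(s)\,d^\theta_\omega(ds),\qquad w_\theta(s)=\frac{\gamma H}2\int V^\theta_\omega\,d(q_+-q_-)(\cdot|s).\tag{5}$$
By the same product structure, $\nu_\theta$ and its derivative in $\theta$ have total variation norm at most $C$.

The resolvent identity gives $\|V^\theta_\omega-V^\theta\|_\infty\le\eta H^2$ and $\mathrm{TV}(d^\theta_\omega,d^\theta)\le\eta H$. Also, $0\le D_s(x,x')\le L\|x-x'\|$. By the bound on $\eta$, for every $\theta\in\Theta^\circ$ and $x,x'\in\Theta$,
$$w_\theta\ge\frac\Delta4,\qquad\mathbb E_{s\sim d^\theta_\omega}D_s(x,x')\ge\frac\lambda2\|x-x'\|.\tag{6}$$

*Condition (R2).* Since $\|\chi\|\le\sqrt2$, the probe (2) has norm at most $1$. By (5),
$$3m(\theta)=\int\nu_\theta(ds)\int(\pi_\theta-\pi_x)\,\chi\,da .$$
Hence $\|m(\theta)\|\le C\|\theta-x\|$. By (6), the last coordinate of $3m(\theta')$ is at least
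$$\int\nu_{\theta'}(ds)\,D_s(x,x')-C\|\theta'-x'\|\ge\frac{\Delta\lambda}8\|\theta-\theta'\|-C\,\mathrm{err}.$$
Together, these bounds prove the second inequality in (R2).

For the first, let $v$ be a unit vector. Differentiating $m$, and replacing $\pi_\theta$ and $\nabla\pi_\theta$ by $\pi_x$ and $\nabla\pi_x$, gives
$$\big\langle(v,0),3Dm(\theta)v\big\rangle\ge\int\nu_\theta(ds)\int\frac{\langle v,\nabla\pi_x\rangle^2}{\|\nabla\pi_x\|}\,da-C\|\theta-x\|.$$
Letting $x'\to x$ in (6) yields $\mathbb E_{s\sim d^\theta_\omega}\int|\langle v,\nabla\pi_x\rangle|\,da\ge\lambda/2$ for interior $x$, and by continuity for all $x$. By Cauchy–Schwarz and Assumption 2.1, the double integral is at least $\Delta\lambda^2/(16L)$.

*Condition (R3).* We use a minimum distance estimator (Yatracos 1985). Let $\mathcal G$ be a $1/n$-net of $\Theta$ with at most $(3n)^d$ points, and let $f_{x,y}=\operatorname{sign}(\pi_x-\pi_y)$. Let $\hat\theta$ minimize, over $y\in\mathcal G$,
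$$\Lambda(y)=\max_{x\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\Big(f_{x,y}(s_i,a_i)-\int f_{x,y}(s_i,a)\,\pi_y(a|s_i)\,da\Big)\Big|.$$
Each summand lies in $[-2,2]$ and has mean $\mathbb E_s\int f_{x,y}(\pi_\theta-\pi_y)\,da$. By Hoeffding's inequality, with probability at least $1-\beta$ all the averages are within $u=\sqrt{8\log(2(3n)^{2d}/\beta)/n}$ of their means.

Let $x^\circ\in\mathcal G$ be the point closest to $\theta$. Then $\Lambda(x^\circ)\le L/n+u$, while
$$\Lambda(\hat\theta)\ge\mathbb E_sD_s(x^\circ,\hat\theta)-L/n-u .$$
Since $\Lambda(\hat\theta)\le\Lambda(x^\circ)$, (6) gives $\|\hat\theta-\theta\|\le1/n+4(L/n+u)/\lambda$. ∎

### A.2 Results on the Configuration Walk

Let $\mathcal F_t$ denote the history up to and including $\theta_t$ and $\hat\theta_t$, just before $g_t$ is drawn. Let $\Phi_t=\Phi_{\hat\theta_t,\hat\theta_{t-1}}$, and let $m_t$ be the map of (R2) for $\omega_t$ and $\Phi_t$. Both are $\mathcal F_t$-measurable. By (R1), $m_t$ is bounded by $K$ and is $K$-Lipschitz. Moreover, for all $\theta\in\Theta$,
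$$\big|J(\omega_{t+1},\theta)-J(\omega_t,\theta)-\sigma\langle g_t,m_t(\theta)\rangle\big|\le K\sigma^2/2.\tag{7}$$

**Proof of Lemma 4.1.** Let $F(\omega)=\max_{\Theta^*}J(\omega,\cdot)$ and $G_t=F(\omega_{t+1})-J(\omega_{t+1},\theta_t)\ge0$.

*The total gain is small.* Since $\mathbb E[g_t|\mathcal F_t]=0$ and $\theta_t$ is $\varepsilon$-optimal, (7) gives
$$\mathbb EG_t\le\mathbb EF(\omega_{t+1})-\mathbb EF(\omega_t)+\varepsilon+K\sigma^2/2 .$$
Let $W(\theta)=\sum_{t=1}^T\langle g_t,m_t(\theta)\rangle$. Summing (7) gives $F(\omega_{T+1})-F(\omega_1)\le\sigma\max_\Theta W+TK\sigma^2/2$.

For fixed $\theta$, $W(\theta)$ is a sum of martingale differences bounded by $K$. As a function of $\theta$, it is $KT$-Lipschitz. Take a $T^{-1/2}$-net of $\Theta$ with at most $(3\sqrt T)^d$ points. The Azuma–Hoeffding bound on the moment generating function gives
$$\mathbb E\max_\Theta W\le K\sqrt T+K\sqrt{2Td\log(3\sqrt T)}\le3K\sqrt{dT\log(3T)} .$$
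Therefore,
$$\frac1T\sum_{t=1}^T\mathbb EG_t\le\varepsilon+K\sigma^2+3K\sigma\sqrt{\frac{d\log(3T)}T}.\tag{8}$$

*Every jump produces a gain.* Let $t\ge2$ and $v_t=m_t(\theta_{t-1})-m_t(\theta_t)$. By definition, $J(\omega_t,\theta_t)-J(\omega_t,\theta_{t-1})\le G_{t-1}$. With (7), this gives
$$G_t\ge J(\omega_{t+1},\theta_{t-1})-J(\omega_{t+1},\theta_t)\ge\sigma\langle g_t,v_t\rangle-G_{t-1}-K\sigma^2 .$$
Since $G_t$ and $G_{t-1}$ are nonnegative, $\sigma\langle g_t,v_t\rangle_+\le G_t+G_{t-1}+K\sigma^2$.

A coordinate of $g_t$ is symmetric, is bounded by $1$, and has second moment $1/(k+2)$. Hence
$$\mathbb E[\langle g_t,v_t\rangle_+|\mathcal F_t]\ge\frac{\|v_t\|}{2(k+2)}\ge\frac{\|v_t\|}{6K}.$$
Using the second inequality of (R2), we obtain
$$\mathbb E\|\theta_t-\theta_{t-1}\|\le2K^2\xi+\frac{6K^2}\sigma\big(\mathbb EG_t+\mathbb EG_{t-1}+K\sigma^2\big).$$
The average of $\mathbb EG_t+\mathbb EG_{t-1}$ over $t=2,\dots,T$ is at most four times the left side of (8). The claim follows. ∎

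**Proof of Lemma 4.2.** We first assume that $X$ is finite.

*Step 1: shifting $g$ reproduces the slope of the bonus.* Let $\tilde A=A(A^\top A)^{-1}$, so that $A^\top\tilde A=\mathbf I$ and $\|\tilde A\|\le1/\kappa$. For $x\in X$, define
$$\Gamma_x(g)=g+\tilde A\big(\nabla_\theta Z(g,x)-A^\top g\big).$$
Then $A^\top\Gamma_x(g)=\nabla_\theta Z(g,x)$, and $\Gamma_x-\mathrm{id}$ is $\zeta$-Lipschitz on $B$. Let $y_x$ be a subgradient of $\psi$ at $x$. We have $\|y_x\|\le2\rho$, and hence $\|\tilde Ay_x\|\le2\zeta/K$.

Fix $g\in B'=(1-4\zeta)B$. The map
$$g'\mapsto g+\tilde Ay_x-(\Gamma_x-\mathrm{id})(g')+(\Gamma_x-\mathrm{id})(g)$$
is a contraction of the ball of radius $4\zeta/K$ around $g$ into itself, and this ball lies in $B$. Its fixed point $S_x(g)$ satisfies
$$\Gamma_x(S_x(g))=\Gamma_x(g)+\tilde Ay_x .$$
It follows that $S_x$ is bi-Lipschitz, with
$$\|S_x(g_1)-S_x(g_2)\|\ge\frac{1-\zeta}{1+\zeta}\|g_1-g_2\|\ge(1-2\zeta)\|g_1-g_2\|.\tag{9}$$

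*Step 2: the shift preserves the maximizer.* Let $g'=S_x(g)$ and $E=Z(g',\cdot)-Z(g,\cdot)$. By Step 1, $\nabla E(x)=y_x$. Moreover, $\nabla E$ has Lipschitz constant at most $4\zeta\le1/2$. Since $\psi$ is $1$-strongly convex, every $\theta\in X$ satisfies
$$E(\theta)-E(x)\le\langle y_x,\theta-x\rangle+\tfrac14\|\theta-x\|^2\le\psi(\theta)-\psi(x)-\tfrac14\|\theta-x\|^2 .$$
If $x$ maximizes $Z(g,\cdot)+\psi$ on $X$, this becomes
$$Z(g',x)-Z(g',\theta)\ge\mathrm{gap}_{Z(g,\cdot)+\psi}(\theta)+\tfrac14\|\theta-x\|^2 .$$
Thus, $x$ is the *unique* maximizer of $Z(g',\cdot)$ on $X$, and (4) holds for the pair $(g,g')$.

*Step 3: counting volume.* Partition $B'$ into Borel cells $C_x$ according to the maximizer of $Z(g,\cdot)+\psi$, breaking ties by a fixed order on $X$. By the uniqueness in Step 2, the sets $S_x(C_x)\subseteq B$ are disjoint. By (9), their total volume is at least
$$(1-2\zeta)^k\operatorname{vol}(B')=(1-2\zeta)^k(1-4\zeta)^k\operatorname{vol}(B)\ge(1-6k\zeta)\operatorname{vol}(B).$$
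This proves the lemma for finite $X$.

*Step 4: compact $X$.* Take finite sets $X_1\subseteq X_2\subseteq\cdots$ whose union is dense in $X$. The points $g'$ that satisfy the conclusion for infinitely many $X_j$ form a fraction at least $1-6k\zeta$ of $B$. For such a point, extract a convergent subsequence of the corresponding points $g$. By uniform continuity of $Z$ and $\psi$, inequality (4) passes to the limit on $\bigcup_jX_j$, and hence on $X$. ∎

**Proof of Theorem 4.1.** Set
$$\rho=\frac\delta{72K^3},\qquad\zeta=\frac\delta{18K},\qquad\kappa=\frac1{2K},$$
so that $\zeta\kappa=2K\rho$. Choose $T$ such that $1/T$ and $\sqrt{K\log(3T)/T}$ are at most $\rho^2/24$. Using (R3) with $\beta=1/n$, choose $n_0$ such that the expected estimation error is at most $\xi=\rho^2/24$ for all $n\ge n_0$. Let $P=96KT/\rho^2$.

The left side of (3) never exceeds $4$. If $\varepsilon>\sigma\rho^2/24$, the right side is at least $4$ and there is nothing to prove. We therefore assume $\varepsilon\le\sigma\rho^2/24$, and we define three events.

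1. *The response stays close:* $\|\theta_t-\theta_{t-1}\|\le\rho/2$. By Lemma 4.1, $\mathbb E\|\theta_t-\theta_{t-1}\|\le\delta\rho/6$. By Markov's inequality, this event fails with probability at most $\delta/3$.
2. *The probe is accurate:* $\|\hat\theta_{t-1}-\theta_{t-1}\|+\|\hat\theta_{t-2}-\theta_{t-2}\|\le1/(2K^2)$. This event fails with probability at most $4K^2\xi\le\delta/3$.
3. *The step imitates the bonus:* $g'=g_{t-1}$ satisfies the conclusion of Lemma 4.2, for the objects that we now specify.

Condition on $t$ and $\mathcal F_{t-1}$, and assume the second event. Let $\theta^\circ=\theta_{t-1}$, let $\mathcal N$ be the set of points of $\Theta$ within distance $\rho$ of $\theta^\circ$, and let $X=\Theta^*\cap\mathcal N$. Define
$$Z(g,\theta)=J(\omega_{t-1}+\sigma\Phi_{t-1}g,\theta)/\sigma,\qquad A=Dm_{t-1}(\theta^\circ).$$
By (R2), $\|Av\|\ge\kappa\|v\|$ for all $v$. The gradient of $Z(g',\cdot)-Z(g,\cdot)$ is an average of $\nabla_\theta\partial_{\Phi_{t-1}(g'-g)}J(\omega,\theta)$ over configurations $\omega$ within $\sigma$ of $\omega_{t-1}$. By (R1), it is $K\|g'-g\|$-Lipschitz. Also by (R1), its distance from $A^\top(g'-g)$ on $\mathcal N$ is at most $K(\sigma+\rho)\|g'-g\|\le\zeta\kappa\|g'-g\|$. Lemma 4.2 thus applies, and the third event fails with conditional probability at most $6k\zeta\le\delta/3$.

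Assume that all three events hold. Then $\theta_t\in X$ and $\mathrm{gap}_{Z(g_{t-1},\cdot)}(\theta_t)\le\varepsilon/\sigma$. By (4), there is $g\in B$ such that $\theta_t$ is $\varepsilon/\sigma$-optimal on $X$ for $u+\rho\varphi$, where $u=Z(g,\cdot)+\frac12\|\cdot-\theta^\circ\|^2$. On $\mathcal N$, the gradient of $u$ is bounded by $2K/\sigma$ and is $2K/\sigma$-Lipschitz.

Let $h=\max_\pm\|\theta^\pm-\theta_t\|$. If $h\le\rho/2$, then $\theta^\pm\in X$, and a Taylor expansion of $u$ at $\theta_t$ gives
$$\begin{aligned}\rho\big(\varphi(\theta^+)+\varphi(\theta^-)-2\varphi(\theta_t)\big)&\le\frac{2\varepsilon}\sigma-\big(u(\theta^+)+u(\theta^-)-2u(\theta_t)\big)\\&\le\frac{2K}\sigma\Big(\varepsilon+\|\theta^++\theta^--2\theta_t\|+\tfrac12\|\theta^+-\theta_t\|^2+\tfrac12\|\theta^--\theta_t\|^2\Big).\end{aligned}$$
This implies (3), because $2K/(\sigma\rho)\le P/\eta$. If $h>\rho/2$, the left side of (3) is at most $2h\le4h^2/\rho\le Ph^2/\eta$. ∎

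### A.3 Results on the Identification Rule

We start by converting (3) into a margin. Let $\Theta^*=\mathcal C\cap\Theta$ for a closed cone $\mathcal C$, and let $\varphi$ be a seminorm with $\varphi\le\sqrt d\,\|\cdot\|$. We say that $\theta\in\Theta^*$ is *$\varphi$-hidden* if there is a unit vector $v$ such that
$$\theta\pm4\tau v\in\mathcal C,\qquad|\langle\theta,v\rangle|\le\tau,\qquad\varphi(\theta+4\tau v)+\varphi(\theta-4\tau v)-2\varphi(\theta)\ge6\tau .$$

**Lemma A.1.** *In the setting of Theorem 4.1, let $\tau=\eta/(48P\sqrt d)$ and $\varepsilon\le\tau^2$. Then $\theta_t$ is $\varphi$-hidden with probability at most $\delta$.*

*Proof.* We show that a hidden point $\theta$ violates (3) for the function $\varphi/\sqrt d$. Let $h=4\tau\le1/(12\sqrt d)$ and $\theta^\pm=(1-h^2)(\theta\pm hv)$. Since $\|\theta\pm hv\|^2\le1+\frac32h^2$, we have $\theta^\pm\in\Theta^*$. Moreover, $\|\theta^\pm-\theta\|\le2h$ and $\|\theta^++\theta^--2\theta\|\le2h^2$. The right side of (3) is therefore at most $11Ph^2/\eta=\frac{11}{12}h/\sqrt d$. On the other hand, by homogeneity,
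$$\varphi(\theta^+)+\varphi(\theta^-)-2\varphi(\theta)\ge(1-h^2)\tfrac32h-2h^2\sqrt d\ge h .\qquad∎$$

**Proof of Theorem 4.2.** Theorem 4.1 allows the agent to depend on the past, so it applies to each walk conditionally on the earlier ones. By Lemma A.1, for each fixed $\varphi$, the probability that all the responses in $M$ walks are $\varphi$-hidden is at most $2^{-M}$.

*Coordinates.* Let $\varphi=\|\cdot\|_1$. If $|\theta_i|\le\tau$ for some $i\in I^*$, then $\theta$ is hidden, with $v$ the $i$-th basis vector. Hence, with probability at least $1-\delta/2$, some response has $|\theta_i|>\tau$ for all $i\in I^*$. By (R3), $n=\widetilde O(K^2/\tau^2)$ with $n\geq n_0$ makes all $MT$ estimation errors at most $\tau/2$, with probability at least $1-\delta/2$. Every response vanishes outside $I^*$, so $\hat I=I^*$.

*Subspace.* For a unit vector $b\in U$, let $\varphi(\theta)=|\langle b,\theta\rangle|$. If $\varphi(\theta)\le\tau$, then $\theta$ is hidden, with $v=b$. Take a $\tau/2$-net of the unit sphere of $U$ with at most $(6/\tau)^d$ points. By a union bound, with probability at least $1-\delta/6$ the matrix $Y$ of stacked responses satisfies $\|Yb\|\ge\tau/2$ for all unit $b\in U$. Also, $Y$ vanishes on $U^\perp$.

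Choose $n=\widetilde O(K^2MT/(\alpha\tau)^2)$, with $n\geq n_0$, so that all estimation errors are at most $\alpha\tau/(8\sqrt{MT})$ with probability at least $1-\delta/2$. The stacked estimates then satisfy $\|\hat Y-Y\|\le\alpha\tau/8$. Hence exactly $\dim U$ singular values of $\hat Y$ exceed $\tau/4$. For a unit vector $x\in U^\perp$,
$$\frac\tau4\|\operatorname{proj}_{\hat U}x\|\le\|\hat Yx\|\le\frac{\alpha\tau}8 .$$
Since the dimensions agree, $\|\operatorname{proj}_{\hat U}-\operatorname{proj}_U\|\le\alpha$.

*Bottleneck.* Let $\varphi$ be the nuclear norm. Write $\theta=\sum_{j\le\ell}s_ju_jb_j^\top$ with $s_1\ge\dots\ge s_\ell\ge0$ and orthonormal systems $u_j\in U_{\rm out}$ and $b_j\in U_{\rm in}$. If $s_\ell\le\tau$, then $\theta$ is hidden, with $v=u_\ell b_\ell^\top$. So, with probability at least $1-\delta/6$, some response has $s_\ell>\tau$. No response has rank above $\ell$. With estimation errors as in the previous case, Weyl's inequality gives $\hat\ell=\ell$.

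For a unit vector $b\in U_{\rm in}$, let $\varphi(\theta)=\|\theta b\|$ and $v=u_1b^\top$. The matrices $\theta\pm4\tau v$ have columns in the span of $u_1,\dots,u_\ell$ and rows in $U_{\rm in}$, so they belong to $\mathcal C$. If $\varphi(\theta)\le\tau$, then $|\langle\theta,v\rangle|\le\tau$, and the second difference of $\varphi$ is at least $\varphi(8\tau v)-2\tau=6\tau$. Thus, $\theta$ is hidden. The subspace argument now recovers $U_{\rm in}$, and transposition gives $U_{\rm out}$. The total failure probability is at most $3\cdot\delta/6+\delta/2=\delta$. ∎

**Proof of Corollary 4.1.** With a fixed probe, the configurations $\omega_t$ do not depend on the responses. The supervisor draws $t$ uniformly from $\{2,\dots,T\}$ and deploys only $\omega_t$. The response has the same law as $\theta_t$ in a full walk in which the agent answers every configuration by the rule that it uses for this single one. Apply Lemma A.1 at confidence $\delta/2$ with $\varphi=\|\cdot\|_1$, and threshold the estimate at $\tau/2$ as above.

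In the finite case, take as probe the identity on $\mathbb R^{\mathcal S\times\mathcal A}$, from the Euclidean norm to the supremum norm, and let $\bar m$ be its map. For responses $\theta,\theta'$, the map of the probe (2) at $(x,x')=(\theta,\theta')$ is $\Phi_{\theta,\theta'}^\top\bar m$. The Euclidean operator norm of $\Phi_{\theta,\theta'}$ is at most $\sqrt{|\mathcal S||\mathcal A|}$. Hence $\bar m$ satisfies (R2) with $\mathrm{err}=0$ once $K$ is multiplied by $|\mathcal S||\mathcal A|$. ∎

### A.4 Results on the Limits of Identification

Both constructions have $\gamma=1/2$ and three states. The initial state $s_0$ leads to $s_-$ under every action. The states $s_+$ and $s_-$ are absorbing, with rewards $1$ and $0$, and the policy does not depend on $\theta$ there. Sending the agent to $s_\pm$ is a lever with $\Delta=1$, and $d^\theta(s_0)=1/2$. From now on, $\pi_\theta$ and $r$ refer to the state $s_0$.

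Consider any admissible configuration, and mark its quantities by a prime. For $s\in\{s_0,s_+\}$, let $b_s(a)=p'(s|s_0,a)/\eta$. These functions are nonnegative and their sum is at most $1$. For any policy $\vartheta$, the action-value function at $s_0$ is $r+\eta b$ plus a constant, where
$$b=\sum_{s\in\{s_0,s_+\}}c_sb_s,\qquad c_s=\tfrac12\big(V'^\vartheta(s)-V'^\vartheta(s_-)\big)\in[-1,1].$$
In particular, $|b|\le1$. The performance difference lemma (Kakade and Langford 2002) states that $J'(\theta)-J'(\vartheta)$ is $H$ times the mean advantage of $\pi_\theta$ over $\pi_\vartheta$ under $d'^\theta$. Here it reads
$$J'(\theta)-J'(\vartheta)=2\,d'^\theta(s_0)\int(\pi_\theta-\pi_\vartheta)(r+\eta b)\,da,\qquad0<d'^\theta(s_0)\le1.\tag{10}$$

**Proof of Theorem 5.1.** Let $\pi_\theta$ be the Gaussian distribution with mean $\theta\in[-1,1]$ and variance $1$, and let $r(a)=(1+\cos a)/2$. Assumptions 2.1 and 2.2 hold with absolute constants. For $\vartheta=0$, the integral in (10) is at most
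$$-\tfrac12e^{-1/2}(1-\cos\theta)+\eta\|\pi_\theta-\pi_0\|_1\le-\theta^2/8+\eta|\theta|\le2\eta^2 .$$
Hence $\theta=0$ is $4\eta^2$-optimal in every configuration, which proves the first claim.

The same bound shows that every exact optimum satisfies $|\theta|\le8\eta$. A demonstration is the last state–action pair of a trajectory whose length is geometric with mean $2$. By the chain rule and data processing, the Kullback–Leibler divergence between demonstrations of $0$ and of $\theta$ is at most $2\cdot\theta^2/2\le64\eta^2$.

If the rule uses $n$ demonstrations in expectation when $I^*=\emptyset$, the divergence between the two transcripts is thus at most $64\eta^2n$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) bounds the sum of the two error probabilities below by $\frac12e^{-\mathrm{KL}}$. Therefore, $2\delta\ge\frac12e^{-64\eta^2n}$. ∎

**Proof of Theorem 5.2.** Actions are pairs $(w,y)\in\mathbb R^d\times[0,2\pi)$. Under the base measure, $w$ is centered Gaussian with covariance $d\,\mathbf I$, and $y$ is uniform and independent of $w$. Let
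$$\pi_\theta(w,y)=1+\cos(y-\langle w,\theta\rangle),\qquad\text{so that}\qquad\int\pi_\theta\pi_{\theta'}=1+\tfrac12e^{-d\|\theta-\theta'\|^2/2}.\tag{11}$$
Assumption 2.1 holds with $L=\mathbb E\|w\|^2=d^2$. Assumption 2.2 holds with an absolute constant, because for an absolute $c>0$
$$\|\pi_\theta-\pi_{\theta'}\|_1=\tfrac4\pi\,\mathbb E\big|\sin(\langle w,\theta-\theta'\rangle/2)\big|\ge c\min\{1,\sqrt d\,\|\theta-\theta'\|\}.$$

Let $\Xi$ be a maximal $1/2$-separated subset of $\{\theta\in\Theta:\theta_1=0\}$. By a volume argument, $|\Xi|\ge2^{d-1}$. The family is indexed by $\vartheta\in\Xi$, with reward $r=\pi_\vartheta/2$. Fix a configuration, and define
$$B_s(\theta)=\int\pi_\theta b_s,\qquad G(\vartheta)=\|\nabla B_{s_0}(\vartheta)\|+\|\nabla B_{s_+}(\vartheta)\| .$$

*The suboptimality of $\vartheta$ is at most $G(\vartheta)^2/66$.* Let $u=\sqrt d\,\|\theta-\vartheta\|$. By (11),
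$$\int(\pi_\theta-\pi_\vartheta)r=-\tfrac14\big(1-e^{-u^2/2}\big)\le-\min\{u^2,1\}/11 .$$
The second derivative of $\theta\mapsto\int\pi_\theta b$ along a unit vector is at most $d$ in absolute value. Hence
$$\int(\pi_\theta-\pi_\vartheta)b\le\min\{2,\ G(\vartheta)u+u^2/2\}.$$
Since $\eta\le1/22$, the integral in (10) is nonpositive for $u>1$. For $u\le1$, it is at most $-3u^2/44+G(\vartheta)u/22\le G(\vartheta)^2/132$. The claim follows from (10).

*The gradient $G$ is small on average.* Fix a coordinate $j$, and consider the Gram matrix of the functions $\partial_j\pi_\vartheta$ for $\vartheta\in\Xi$. By (11), its entries are
$$\tfrac12\big(d-d^2(\vartheta_j-\vartheta'_j)^2\big)e^{-d\|\vartheta-\vartheta'\|^2/2}.$$
The diagonal entries equal $d/2$, and the others are at most $2d^2e^{-d/8}$ in absolute value. Its largest eigenvalue is therefore at most $d/2+2|\Xi|d^2e^{-d/8}$. Since $\|b_s\|_{L^2}\le1$, for $\vartheta$ uniform in $\Xi$,
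$$\mathbb E(\partial_jB_s(\vartheta))^2\le d2^{-d}+2d^2e^{-d/8}\le3d^2e^{-d/8}.$$
Summing over $j$ and $s$ gives $\mathbb EG(\vartheta)^2\le12d^3e^{-d/8}$.

*Conclusion.* Suppose that $N$ configurations are chosen independently of $\vartheta$. By Markov's inequality and a union bound, $\vartheta$ is $\varepsilon$-optimal over $\Theta$ in all of them with probability at least $1-Nd^3e^{-d/8}/\varepsilon$. Consider the two agents with $I^*=\{1,\dots,d\}$ and $I^*=\{2,\dots,d\}$, and let both play $\vartheta$ whenever it is $\varepsilon$-optimal over $\Theta$. On the event above, their demonstrations have the same law. The two error probabilities thus sum to at least $1-Nd^3e^{-d/8}/\varepsilon$. This sum is at most $2/3$ by assumption, so $N\ge\varepsilon e^{d/8}/(3d^3)$. ∎
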